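\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title[Smoothness thresholds for $L^\infty$-error bounds of kEDMD]{Smoothness thresholds for $L^\infty$-error bounds of kernel extended dynamic mode decomposition on arbitrary centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

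\begin{document}

\begin{abstract}
K\"ohne, Philipp, Schaller, Schiela and Worthmann proved that kernel extended dynamic mode decomposition (kEDMD) with the Wendland kernel $\Phi_{d,k}$ approximates the Koopman operator of a nondegenerate diffeomorphism with uniform error $O(h^{k+1/2})$ on every set of centers with fill distance $h$. They require $\lceil\sigma\rceil$ derivatives of the dynamics, where $\sigma=k+(d+1)/2$. We study how far this requirement can be lowered, for bounded Lipschitz domains, $d\ge2$ and $\sigma\ge2$. If $d$ is odd and the diameter of the domain exceeds the support radius of the kernel, the exponent cannot be lowered at all: there is a diffeomorphism of class $C^\alpha$ for every $\alpha<\sigma$ for which the prediction of a coordinate function is unbounded along nested sets of centers with $h\to0$. In all other cases, the full rate persists on all sets of centers for some H\"older exponent below $\sigma$, although the native space need not be Koopman invariant, while divergence occurs below $\sigma-1/2$. The positive result rests on an interpolation estimate outside the native space that does not involve the separation of the centers.
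\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications (2020).} 37M99, 41A05, 42B25, 47B33, 65D12

\section{Introduction}

The Koopman operator $\calK_Af=f\circ A$ represents a nonlinear map $A$ by a linear operator on observables. Learning this operator from samples is a standard approach to prediction and control, see \cite{MCWLL}. Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) does so with the translates of a kernel to a finite set of centers $\calX$. K\"ohne, Philipp, Schaller, Schiela and Worthmann \cite[Proposition~3.3]{KPSSW} identified the resulting approximant as
\[
\wh\calK_Af=S_\calX(f\circ A),
\]
where $S_\calX$ is kernel interpolation on $\calX$. They then considered the Wendland kernel $\Phi_{d,k}$, whose native space $\calN$ is the Sobolev space of order $\sigma=k+(d+1)/2$. Their main result \cite[Theorem~5.2]{KPSSW} concerns a diffeomorphism $A:\Omega\to\Omega_Y$ of bounded Lipschitz domains with $\inf|\det DA|>0$. If $A$ has bounded continuous derivatives up to order $\lceil\sigma\rceil$, then
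\begin{equation}\label{eq:source}
\|\calK_A-\wh\calK_A\|_{\calN(\Omega_Y)\to C_b(\Omega)}\le Ch_\calX^{k+1/2}\qquad\text{for all finite }\calX\subset\Omega,
\end{equation}
where $h_\calX$ is the fill distance.

The bound \eqref{eq:source} allows the centers to cluster arbitrarily, as they may do along trajectories. On the other hand, it asks for at least $d/2$ more derivatives of $A$ than its order of convergence. These derivatives secure the inclusion property $\calK_A\calN(\Omega_Y)\subset\calN(\Omega)$, which remains the standard hypothesis in the error analysis of kEDMD; see \cite{CMPSW} for a recent account. We ask whether they are needed for \eqref{eq:source} itself.

Interpolation outside the native space has been studied extensively, but under control of the separation distance $q_\calX$. The estimates of Narcowich, Ward and Wendland \cite{NWW} for targets in $H^\alpha$, $\alpha<\sigma$, carry the factor $(h_\calX/q_\calX)^{\sigma-\alpha}$. The bounds on Lebesgue constants in \cite{HNW}, the convergence theorem for continuous targets in \cite{EVH} and the inverse theorems in \cite{Wenzel} concern quasi-uniform centers. For univariate splines, Shadrin's solution of de Boor's problem \cite{Sh01} gives estimates on arbitrary meshes. The multivariate version of that problem, which concerns Sobolev norms of the interpolant, is treated in \cite{Sh97}. To our knowledge, the literature does not decide whether the smoothness assumption behind \eqref{eq:source} can be relaxed.

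We show that the answer depends on the parity of $d$ and on the size of $\Omega$. Let $d\ge2$ and $\sigma\ge2$, let the kernel have support radius one, and let $\alpha_*$ be the infimum of the H\"older exponents of $A$ that guarantee \eqref{eq:source}. Theorem~\ref{thm:main} states that
\[
\alpha_*=\sigma\quad\text{if $d$ is odd and }\diam\Omega>1,
\qquad\quad
\sigma-\tfrac12\le\alpha_*<\sigma\quad\text{otherwise}.
\]
Both lower bounds come from divergence, and not merely from a slower rate. For a fixed diffeomorphism close to the identity and the observable $f(x)=x_1$, we obtain $\|\wh\calK_Af\|_{L^1(\Omega)}\to\infty$ along nested sets of centers with $h_\calX\to0$. The strict upper bound in the second case shows that \eqref{eq:source} can hold without the inclusion property. We do not determine the exact value of $\alpha_*$ in that case.

The proof has three ingredients.
\begin{enumerate}
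\item[(i)] Centers on a slightly corrugated hypersurface convert a small oscillation of the data into a normal derivative of the interpolant of order one. This is a discrete use of the rugosity effect from homogenization \cite{CFS}. For $\sigma=2$, the critical exponent $\sigma-1/2$ appears in \cite{AL}.
\item[(ii)] In odd dimensions, the singularity of $\Phi_{d,k}$ on the unit sphere contributes to its Fourier transform at leading order, cf.\ \cite[Section~10.5]{Wend}. We use this singularity to focus an oscillation that fills a ball onto a hypersurface at distance one, which costs the remaining half derivative. In a different setting, Hou and Li \cite{HL} observed that oscillating spectra can spoil bias bounds for ridge regression on H\"older classes.
\item[(iii)] If this singularity is weak or out of reach, then at each scale and location either the centers are sparse or they enforce a Poincar\'e inequality. Both alternatives reduce the fine-scale part of the error functional. This argument is modelled on Bourgain's work on harmonic measure \cite{Bour} and uses exponential weights in the manner of \cite{CT,Agmon}.
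\end{enumerate}

Section~\ref{sec:native} collects the facts on native spaces and Wendland functions that we need. Sections~\ref{sec:div} and~\ref{sec:escape} contain the negative and the positive results on interpolation. Section~\ref{sec:koopman} transfers them to the Koopman operator, and Section~\ref{sec:concl} records what remains open.

\subsection*{Notation}
Throughout, $d\ge2$, $\Omega\subset\R^d$ is a bounded Lipschitz domain, and $x=(x',x_d)$ with $x'\in\R^{d-1}$. Function spaces are over $\R^d$ unless indicated otherwise, and $C^\alpha(\overline\Omega)$ consists of the restrictions of functions in the H\"older space $C^\alpha$. We put $\wh f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, $\jb\xi=(1+|\xi|^2)^{1/2}$ and $\|f\|_{H^t}=\|\jb D^tf\|_{L^2}$, where $\kappa(D)$ denotes the Fourier multiplier with symbol $\kappa$. We fix a smooth radial $\zeta:\R^d\to[0,1]$ with $\zeta=1$ for $|\xi|\le1$ and $\zeta=0$ for $|\xi|\ge2$. For a cube $Q$, the closed concentric cube with $n$ times the side length is $nQ$.

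\section{Native spaces and Wendland functions}\label{sec:native}

\subsection{Interpolation in native spaces}
A real, even, continuous and integrable function $\Phi$ is a \emph{Sobolev kernel of order} $\sigma>d/2$ if $\wh\Phi(\xi)\jb\xi^{2\sigma}$ lies between two positive constants. Its native space $\calN$ on $\R^d$ is $H^\sigma$ with an equivalent norm, and $\calN(\Omega)$ is the space of restrictions with the quotient norm \cite[Chapter~10]{Wend}.

Let $\calX\subset\Omega$ be finite and nonempty. For a function $g$ defined on $\calX$, let $S_\calX g$ be its interpolant from $V_\calX=\operatorname{span}\{\Phi(\cdot-x):x\in\calX\}$. On $\calN$, the operator $S_\calX$ is the orthogonal projection onto $V_\calX$. For $x_0\in\Omega$, the error functional
\[
\nu(g):=g(x_0)-S_\calX g(x_0)
\]
is a signed measure on $\calX\cup\{x_0\}$. Its norm on $\calN$ is the power function $P_\calX(x_0)\le\Phi(0)^{1/2}$, and its Riesz representer is $\Phi*\nu=(I-S_\calX)\Phi(\cdot-x_0)$. Hence
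\begin{equation}\label{eq:nu}
\Phi*\nu=0\ \text{ on }\calX,\qquad(\Phi*\nu)(x_0)=P_\calX(x_0)^2,\qquad\|\nu\|_{H^{-\sigma}}\le CP_\calX(x_0).
\end{equation}

Let $m$ be the smallest even integer with $m\ge\sigma+1$. We measure smooth functions at the scale $\eps\in(0,1]$ by
\[
\|g\|_{p,\eps}:=\sum_{|\beta|\le m}\eps^{|\beta|}\|D^\beta g\|_{L^p}.
\]
We also use the localized and rescaled Sobolev embedding: if $t>d/2$ and $Q$ runs through a grid of cubes of side $\eps$, then
\begin{equation}\label{eq:sampling}
\sum_Q\|F\|_{L^\infty(Q)}^2\le C\eps^{-d}\int\jb{\eps\xi}^{2t}|\wh F(\xi)|^2\,d\xi .
\end{equation}

\subsection{The singularities of the Wendland functions}
Let $k\ge0$ be an integer, with $k\ge1$ if $d=2$, as in \cite{KPSSW}. Put $\ell=\lfloor d/2\rfloor+k+1$, $\mathcal I\phi(r)=\int_r^1t\phi(t)\,dt$ and $p_{d,k}=\mathcal I^k(1-r)^\ell$. The Wendland function $\Phi_{d,k}(x)$ equals $p_{d,k}(|x|)$ for $|x|\le1$ and vanishes elsewhere. It is a Sobolev kernel of order $\sigma=k+(d+1)/2\ge2$, and
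\begin{equation}\label{eq:power}
\sup_{x_0\in\Omega}P_\calX(x_0)\le Ch_\calX^{k+1/2},\qquad h_\calX:=\sup_{x\in\Omega}\operatorname{dist}(x,\calX),
\end{equation}
see \cite[Theorems~10.35 and~11.17]{Wend}. No smallness of $h_\calX$ is needed here, since $P_\calX$ is bounded.

\begin{defi}
A Sobolev kernel $\Phi$ of order $\sigma$ is \emph{regular on $\Omega$} if there are a real, continuous and integrable $\Psi$ and a constant $c\ne0$ such that $\Psi(x-y)=\Phi(x-y)$ for $x,y\in\Omega$ and
\[
\wh\Psi(\xi)=c\jb\xi^{-2\sigma}+O\big(\jb\xi^{-2\sigma-1/2}\big).
\]
\end{defi}

Mat\'ern kernels are regular on every domain. For the Wendland functions, there are two cases.

\begin{lemma}\label{lem:wend}
Let $\Phi=\Phi_{d,k}$.
\begin{enumerate}
\item[(a)] If $d$ is even or $\diam\Omega\le1$, then $\Phi$ is regular on $\Omega$.
\item[(b)] If $d=2n+1$, then $c\,\Delta^\sigma\Phi=\delta_0+W+F$ with $c\neq0$, $F\in L^1$ and
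\[
W(f)=\sum_{j=0}^nb_j\int_{S^{d-1}}\partial_r^jf(r\theta)\big|_{r=1}\,d\theta,\qquad b_j\in\R,\quad b_n\ne0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mathcal Ir^j=(1-r^{j+2})/(j+2)$, the lowest odd power with a nonzero coefficient in $p_{d,k}$ is $r^{2k+1}=r^{2\sigma-d}$. Each application of $\mathcal I$ raises the order of the zero at $r=1$ by one, so this order is exactly $\ell+k$.

(a) Let $\chi\in C_c^\infty$ be radial and equal to one near the origin. For odd $j\ge1$, the Fourier transform of $\chi|x|^j$ at infinity is a nonzero multiple of $|\xi|^{-d-j}$ plus a rapidly decreasing function. For even $j$, it is rapidly decreasing. Thus $\chi p_{d,k}(|\cdot|)$ has Fourier transform $c\jb\xi^{-2\sigma}+O(\jb\xi^{-2\sigma-2})$ with $c\ne0$. If $\diam\Omega\le1$, take $\chi=1$ on the unit ball and $\Psi=\chi p_{d,k}(|\cdot|)$.

If $d$ is even, take $\Psi=\Phi$ and let $\chi$ be supported in the open unit ball. The Fourier transform of the surface measure on $S^{d-1}$ is $\sum_\pm e^{\pm i|\xi|}a_\pm(|\xi|)$, where $a_\pm^{(j)}(t)=O(t^{-(d-1)/2-j})$ as $t\to\infty$. Polar coordinates and $\ell+k+1$ integrations by parts in $r$ show that the Fourier transform of $(1-\chi)\Phi$ decays with the exponent $\ell+k+1+(d-1)/2=2\sigma+1/2$.

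(b) Now $\sigma=\ell$ is an integer, and $\Delta^\sigma|x|^{2\sigma-d}$ is a nonzero multiple of $\delta_0$. The higher odd powers and the even powers of $|x|$ are mapped by $\Delta^\sigma$ to locally integrable functions. Near $r=1$, we apply $(\partial_r^2+(d-1)r^{-1}\partial_r)^\sigma$ to $p_{d,k}(r)\mathbf 1_{\{r<1\}}$. The result is a bounded function plus a combination of the distributions $\delta^{(j)}(r-1)$ with $j\le2\sigma-(\ell+k)-1=n$. The coefficient of $\delta^{(n)}(r-1)$ is $-p_{d,k}^{(\ell+k)}(1)\ne0$.
\end{proof}

\section{Divergence of interpolation on corrugated hypersurfaces}\label{sec:div}

In this section, $\Phi$ is a Sobolev kernel of order $\sigma\ge2$, and all asymptotic statements refer to $\eps\to0$.

\subsection{From oscillations to normal derivatives}
We first show that zeros on a zigzag of width $\eps$ and height $t\eps^{\sigma-1/2}$, with $t$ large, force a small averaged normal derivative.

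\begin{lemma}\label{lem:zigzag}
Let $\vartheta\in C_c^\infty(\R^{d-1})$, let $b$ be smooth near $\supp\vartheta$, and let $t>0$. For $x'\in\Lambda_\eps:=\eps\Z^{d-1}\cap\supp\vartheta$, let heights
\begin{equation}\label{eq:heights}
y_\eps(x')=t\eps^{\sigma-1/2}\big(b(x')\cos(\pi x_1/\eps)+o(1)\big)
\end{equation}
be given, with $o(1)$ uniform in $x'$. Then every $w\in H^\sigma$ that vanishes at all points $(x',y_\eps(x'))$ satisfies
\[
\Big|\int\vartheta b\,\partial_dw(x',0)\,dx'\Big|\le\big(C_1/t+o(1)\big)\|w\|_{H^\sigma}.
\]
Here $C_1$ depends only on $d,\sigma,\vartheta$, and $o(1)$ is independent of $w$.
\end{lemma}

\begin{proof}
Let $\|w\|_{H^\sigma}=1$ and $v=\zeta(\eps D)w$. Write $\sum'$ for $\eps^{d-1}\sum_{x'\in\Lambda_\eps}$, and $Q_{x'}$ for the cube of side $\eps$ centered at $(x',0)$. By \eqref{eq:sampling}, the Cauchy--Schwarz inequality and $\sigma\ge2$,
\begin{equation}\label{eq:sums}
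{\sum}'\|w-v\|_{L^\infty(Q_{x'})}\le C\eps^{\sigma-1/2},\qquad{\sum}'\|\partial_d^2v\|_{L^\infty(Q_{x'})}\le C\eps^{-1/2}.
\end{equation}
The traces $v(\cdot,0)$ and $\partial_dv(\cdot,0)$ are bounded in $L^2(\R^{d-1})$ and have spectrum in $|\xi'|\le2/\eps$. Hence \eqref{eq:sampling} in dimension $d-1$ gives $\sum'|\partial_dv(x',0)|\le C$.

For small $\eps$, the point $(x',y_\eps(x'))$ lies in $Q_{x'}$, and Taylor's formula yields
\[
|v(x',0)+y_\eps\,\partial_dv(x',0)|\le\|w-v\|_{L^\infty(Q_{x'})}+y_\eps^2\|\partial_d^2v\|_{L^\infty(Q_{x'})}.
\]
Multiply the expression inside the absolute value by $t^{-1}\eps^{1/2-\sigma}\vartheta\cos(\pi x_1/\eps)$ and sum. The cosine equals $\pm1$ on $\Lambda_\eps$, so \eqref{eq:heights} and \eqref{eq:sums} give
\[
\Big|t^{-1}\eps^{1/2-\sigma}{\sum}'\vartheta\cos(\pi x_1/\eps)\,v(x',0)+{\sum}'\vartheta b\,\partial_dv(x',0)\Big|\le C_1/t+Ct\eps^{\sigma-1}+o(1).
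\]
For $|\xi'|\ge\pi/\eps$ and every $N$, the Fourier transforms of $\vartheta v(\cdot,0)$ and $\vartheta b\,\partial_dv(\cdot,0)$ are bounded by $C_N|\xi'|^{-N}$, because $\pi>2$. By Poisson summation, the first sum involves only the frequencies $(\pi e_1+2\pi\Z^{d-1})/\eps$ and is therefore $O(\eps^N)$ for every $N$. Likewise, the second sum differs from the corresponding integral by $O(\eps^N)$. Finally, the trace theorem gives
\[
\|\partial_d(w-v)(\cdot,0)\|_{L^2(\R^{d-1})}\le C\|w-v\|_{H^{7/4}}\le C\eps^{1/4}.\qedhere
\]
\end{proof}

In the next proposition, $U_\eps$ should be thought of as the interpolant of $g_\eps$ on a set $\calY_\eps$. If the residual oscillates along a hyperplane, then suitable additional centers make the interpolant large.

\begin{proposition}\label{prop:amp}
Let $B=B(0,\rho)\subset\Omega$, and let $b$ be a real smooth function on $\{|x'|<\rho\}$ with $b(0)\neq0$. There is $\tau>0$, depending only on $\Phi,\rho,b$, with the following property. Suppose that real functions $g_\eps,U_\eps\in C_c^\infty$, their difference $r_\eps=g_\eps-U_\eps$, and finite sets $\calY_\eps\subset\Omega\setminus B$ satisfy
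\begin{enumerate}
\item[(i)] $r_\eps=0$ on $\calY_\eps$, and $\|U_\eps-S_{\calY_\eps}U_\eps\|_\calN\le\tau$ for small $\eps$;
\item[(ii)] $|U_\eps|+|r_\eps|+\eps|\partial_dr_\eps|=O(\eps^{\sigma-1/2})$ uniformly on $B$;
\item[(iii)] $r_\eps(x',0)=\eps^{\sigma-1/2}\big(b(x')\cos(\pi x_1/\eps)+o(1)\big)$ uniformly for $|x'|\le\rho/2$.
\end{enumerate}
Then there are sets $\Gamma_\eps\subset B(0,\rho/2)$, whose points have mutual distances at least $\eps$, such that
\[
\liminf_{\eps\to0}\|S_{\calY_\eps\cup\Gamma_\eps}g_\eps\|_{L^1(B)}>0.
\]
\end{proposition}

\begin{proof}
Choose $\lambda\in C_c^\infty(B)$ with $\lambda(x)=x_d$ on $B(0,\rho/2)$, and a smooth $\vartheta$ supported in $\{|x'|<\rho/4\}$ with $\int\vartheta b=1$. Let $t=1/\tau$, to be fixed below.

By (ii) and the intermediate value theorem, the equation $y=t\,r_\eps(x',y)$ has a solution $y_\eps(x')=O(\eps^{\sigma-1/2})$ for every $x'\in\Lambda_\eps$ if $\eps$ is small. Since $\partial_dr_\eps\to0$ uniformly on $B$, condition (iii) implies \eqref{eq:heights}. Let
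\[
\Gamma_\eps=\{(x',y_\eps(x')):x'\in\Lambda_\eps\},\qquad\calX=\calY_\eps\cup\Gamma_\eps.
\]
By construction, $g_\eps=U_\eps+\lambda/t$ on all of $\calX$. Therefore
\[
v_\eps:=t(S_\calX g_\eps-U_\eps)=t(S_\calX U_\eps-U_\eps)+S_\calX\lambda .
\]
As $V_{\calY_\eps}\subset V_\calX$, condition (i) gives $\|v_\eps\|_\calN\le1+\|\lambda\|_\calN$. Thus $w=\lambda-v_\eps$ vanishes on $\calX$ and satisfies $\|w\|_{H^\sigma}\le C_2$, where $C_2$ does not depend on $t$. Fix $t=4C_1C_2$. Since $\partial_d\lambda=1$ on $B(0,\rho/2)$, Lemma~\ref{lem:zigzag} shows that
\begin{equation}\label{eq:half}
\int\vartheta b\,\partial_dv_\eps(x',0)\,dx'\ge\tfrac12\qquad\text{for small }\eps.
\end{equation}
If $\|v_\eps\|_{L^1(B)}\to0$ along a sequence, then a subsequence converges weakly in $H^\sigma$ to a function that vanishes on $B$. This contradicts \eqref{eq:half}, whose left-hand side is a bounded functional on $H^\sigma$. The claim follows because $S_\calX g_\eps=U_\eps+v_\eps/t$ and $U_\eps\to0$ uniformly on $B$.
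\end{proof}

\begin{theorem}\label{thm:layer}
Let $\Phi$ be a Sobolev kernel of order $\sigma\ge2$, and let $\calZ\subset\Omega$ be finite. There are $c>0$ and, for all small $\eps$, functions $g_\eps\in C_c^\infty(\Omega\setminus\calZ)$ and sets $\calZ\subset\calX_\eps\subset\Omega$ with mutual distances at least $c\eps$, such that $\|S_{\calX_\eps}g_\eps\|_{L^1(\Omega)}\ge c$ and
\begin{equation}\label{eq:layer}
\|g_\eps\|_{p,\eps}=O(\eps^{\sigma-1/2+1/p}),\qquad1\le p\le\infty.
\end{equation}
\end{theorem}

\begin{proof}
After a translation, the closure of some ball $B=B(0,\rho)$ lies in $\Omega\setminus\calZ$. Take $a\in C_c^\infty(B)$ with $a(0)=1$ and set
\[
g_\eps(x)=\eps^{\sigma-1/2}a(x',x_d/\eps)\cos(\pi x_1/\eps).
\]
Its support has measure $O(\eps)$, which gives \eqref{eq:layer}. Apply Proposition~\ref{prop:amp} with $U_\eps=0$, $\calY_\eps=\calZ$ and $b=a(\cdot,0)$.
\end{proof}

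\subsection{Focusing by Wendland functions in odd dimensions}
We now generate the required oscillation of amplitude $\eps^{\sigma-1/2}$ from data of amplitude $\eps^\sigma$.

\begin{theorem}\label{thm:focus}
Let $\Phi=\Phi_{d,k}$, where $d\ge3$ is odd, and let $\diam\Omega>1$. Then Theorem~\ref{thm:layer} also holds with \eqref{eq:layer} replaced by
\[
\|g_\eps\|_{\infty,\eps}=O(\eps^\sigma).
\]
\end{theorem}

\begin{proof}
We verify the hypotheses of Proposition~\ref{prop:amp} in three steps, with $n$, $W$ and $F$ as in Lemma~\ref{lem:wend}(b).

\smallskip\noindent\textbf{Step 1.} Geometry. Since $\Omega$ is connected, it contains two points at distance one. Since it is open, we may translate the pair so that one of the points, $q$, has distance different from $0$ and $1$ to every point of $\calZ$. As $\Phi$ is radial, we may assume that $q=-e_1$ and that the other point is the origin. Choose $\rho\le1/10$ so small that $B=B(0,\rho)$ and $B_q=B(q,\rho)$ lie in $\Omega$, and that $\calZ$ meets neither $\overline{B_q}$ nor the shell
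\[
\Sigma=\{x:1-\rho\le|x-q|\le1+\rho\}.
\]
Note that $B\subset\Sigma$ and $B_q\cap\Sigma=\emptyset$.

\smallskip\noindent\textbf{Step 2.} Conditions (ii) and (iii). Let $0\le a\in C_c^\infty(B_q)$ with $a(q)>0$, and put
\[
E_\eps=a\,e^{i\mu\varphi},\qquad\mu=\pi/\eps,\qquad\varphi(x)=x_1+\sqrt{1-x_d^2}.
\]
Then
\[
(W*E_\eps)(x)=\mu^n\int_{S^{d-1}}e^{i\mu\varphi(x-\theta)}\Big(b_n\big(-i\theta\cdot\nabla\varphi(x-\theta)\big)^na(x-\theta)+O(\mu^{-1})\Big)d\theta,
\]
where the amplitude is a polynomial in $\mu^{-1}$ with smooth coefficients. For $x\in B$, these are supported in $|\theta-e_1|\le2\rho$. There we write $\theta=(\sqrt{1-s^2-|y|^2},y,s)$ with $y\in\R^{d-2}$, so that $d\theta=\theta_1^{-1}dy\,ds$ and
\[
\varphi(x-\theta)=x_1-\sqrt{1-s^2-|y|^2}+\sqrt{1-(x_d-s)^2}.
\]
As a function of $y$, this phase has the single critical point $y=0$, with Hessian $(1-s^2)^{-1/2}I$. The stationary phase formula \cite[Theorem~7.7.5]{Horm} in $y$ replaces the $y$-integral by the value of the integrand at $y=0$ times
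\[
(2\pi/\mu)^{(d-2)/2}e^{i\pi(d-2)/4}(1-s^2)^{(d-2)/4},
\]
up to an error $O(\mu^{-d/2})$ that is uniform in $x$ and $s$. Since $n-(d-2)/2=1/2$, we get $W*E_\eps=O(\eps^{-1/2})$ on $B$. The same argument for $\partial_dE_\eps$ gives $\partial_d(W*E_\eps)=O(\eps^{-3/2})$ on $B$.

If $x_d=0$ and $y=0$, the phase equals $x_1$ for every $s$, and $\theta\cdot\nabla\varphi(x-\theta)=(1-s^2)^{-1/2}$. So there is no cancellation in the $s$-integral, and
\[
(W*E_\eps)(x',0)=c_1\eps^{-1/2}e^{i\pi x_1/\eps}\big(b(x')+O(\eps)\big)
\]
with a complex constant $c_1\ne0$ and
\[
b(x')=\int(1-s^2)^{-3/4}\,a\big((x',0)-(\sqrt{1-s^2},0,s)\big)\,ds,\qquad b(0)>0.
\]
Define
\[
g_\eps=-\eps^\sigma\operatorname{Re}(E_\eps/c_1),\qquad U_\eps=g_\eps+W*g_\eps,\qquad r_\eps=-W*g_\eps.
\]
Then $\|g_\eps\|_{\infty,\eps}=O(\eps^\sigma)$. Since $W$ is real and $g_\eps=0$ on $B$, conditions (ii) and (iii) hold.

\smallskip\noindent\textbf{Step 3.} Condition (i). Let $\calY_\eps=\calZ\cup(\kappa\eps\Z^d\cap B_q)$, with $\kappa>0$ to be fixed. The function $r_\eps$ is supported in $\Sigma$ and hence vanishes on $\calY_\eps$. By Lemma~\ref{lem:wend}(b),
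\[
U_\eps=\Phi*f_\eps-F*g_\eps,\qquad f_\eps=c\,\Delta^\sigma g_\eps,\qquad\|f_\eps\|_{L^2}\le C\eps^{-\sigma}.
\]
The functions $g_\eps$ are bounded in $H^\sigma$ and tend to zero in $L^2$, while $\wh F$ is bounded and vanishes at infinity. Thus $\|F*g_\eps\|_\calN\to0$.

For the first term we use Schaback's doubling argument \cite{Schab}. The function $u=(I-S_{\calY_\eps})(\Phi*f_\eps)$ vanishes at the lattice points in $B_q$. For small $\eps$, the Bramble--Hilbert lemma on lattice cubes of side $\sigma\kappa\eps$ gives $\|u\|_{L^2(\supp a)}\le C(\kappa\eps)^\sigma\|u\|_\calN$. Consequently,
\[
\|u\|_\calN^2=\langle u,\Phi*f_\eps\rangle_\calN=\int uf_\eps\,dx\le C\kappa^\sigma\|u\|_\calN,
\]
with $C$ independent of $\kappa$. Choosing $C\kappa^\sigma\le\tau/2$ proves (i).
\end{proof}

\section{Interpolation estimates outside the native space}\label{sec:escape}

We now show that, for regular kernels, the power function also controls the error for some functions outside $\calN$. Fix a finite set $\calX\subset\Omega$ and a point $x_0\in\Omega$. No constant in this section depends on $\calX$ or $x_0$.

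\subsection{Full cubes and a Hardy inequality}
Let $C_0=C_0(d,m)\ge2$ be the constant from Lemma~\ref{lem:remez}, and fix an integer $L>C_0$. The cubes of generation $j\ge0$ are $L^{-j}(n+[0,1)^d)$, $n\in\Z^d$, and each has $L^d$ children. A cube is \emph{full} if more than $C_0L^{d-1}$ of its children meet $\calX$. A cube $Q$ is \emph{marked} if it is full, has generation at least one, and $x_0\notin3Q$.

For $j\ge1$, choose a smooth $\chi_j:\R^d\to[0,1]$ that equals one on the marked cubes $Q$ of generation $j$, is supported in the union of the corresponding cubes $2Q$, and satisfies $|D^\beta\chi_j|\le C_\beta L^{j|\beta|}$. Put
\[
\psi_0=0,\qquad\psi_j=\chi_1+\dots+\chi_j,\qquad\psi=\sum_{j\ge1}\chi_j .
\]
There are only finitely many full cubes, so $\psi\in C_c^\infty$. Moreover, $\psi(x_0)=0$ and $|D^\beta\psi_j|\le C_\beta L^{j|\beta|}$ for $\beta\ne0$. Summing $|\chi_i(x)-\chi_i(y)|\le\min\{1,CL^i|x-y|\}$ over $i\le j$ gives the second of the estimates
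\begin{equation}\label{eq:slow}
|\psi_i-\psi_j|\le|i-j|,\qquad|\psi_j(x)-\psi_j(y)|\le C+\log(1+L^j|x-y|).
\end{equation}

Let $T_j=\zeta(L^{-j}D)$, $R_0=T_0$ and $R_j=T_j-T_{j-1}$. Denote by $H^\sigma_\calX$ the space of real functions in $H^\sigma$ that vanish on $\calX$.

\begin{lemma}\label{lem:hardy}
There is $C=C(d,\sigma,L)$ such that, for all $u\in H_\calX^\sigma$,
\[
\sum_{j\ge1}L^{2j\sigma}\sum_{|\beta|\le m}L^{-2j|\beta|}\|D^\beta T_{j-1}u\|^2_{L^2(\supp\chi_j)}\le C\|u\|_{H^\sigma}^2.
\]
\end{lemma}

\begin{proof}
Fix $t\in(d/2,\sigma)$ and $j\ge1$, and rescale so that the cubes of generation $j$ have side one. Then $T_{j-1}u$ becomes $v=\zeta(LD)u$. Let $Q$ be a full cube of this generation. By the Bramble--Hilbert lemma and Sobolev embedding, there is a polynomial $\pi$ of degree less than $m$ with
\[
\|v-\pi\|_{H^m(2Q)}+\|v-\pi\|_{L^\infty(Q)}\le C|v|_{H^m(2Q)}.
\]
On $\calX\cap Q$, we have $|\pi|\le|v-\pi|+|u-v|$. Lemma~\ref{lem:remez} therefore yields
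\[
\|v\|_{H^m(2Q)}\le C\big(|v|_{H^m(2Q)}+\|u-v\|_{L^\infty(Q)}\big).
\]
Square and sum over $Q$, using \eqref{eq:sampling}. The spectrum of $v$ lies in $|\xi|\le1$, and that of $u-v$ lies in $|\xi|\ge1/L$. So the sum is at most $C\int\min\{|\xi|^{2m},|\xi|^{2t}\}|\wh u|^2d\xi$. In the original variables, the $j$-th term in the claim is thus bounded by
\[
C\int L^{2j\sigma}\min\big\{(L^{-j}|\xi|)^{2m},(L^{-j}|\xi|)^{2t}\big\}|\wh u(\xi)|^2\,d\xi.
\]
Since $t<\sigma<m$, the weights in these integrals sum to at most $C|\xi|^{2\sigma}$.
\end{proof}

\subsection{Weighted estimates for the error functional}
We call $K_j=\kappa_j(L^{-j}D)$, $j\ge0$, a \emph{block sequence} if the $\kappa_j$ form a bounded set in $C_c^\infty$ and those with $j\ge1$ vanish on a common neighborhood of the origin. The $R_j$ are an example. If $(K_j)$ is a block sequence, then so is $(L^{-jt}\jb D^tK_j)$ for each $t\in\R$, and
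\begin{equation}\label{eq:moments}
K_j=L^{-jm}K_j'\Delta^{m/2},\qquad j\ge1,
\end{equation}
with another block sequence $(K_j')$. For complex $z$ with $|z|\le1/4$, the integral kernel of $e^{z\psi_j}K_je^{-z\psi_j}$ is bounded by $CL^{jd}(1+L^j|x-y|)^{-d-1}$, by \eqref{eq:slow}. Hence
\begin{equation}\label{eq:block}
\|e^{z\psi_j}K_jf\|_{L^2}\le C\|e^{z\psi_j}f\|_{L^2}.
\end{equation}
Since $L\ge3$, we also have $|e^{z(\psi_i-\psi_j)}|\le L^{|i-j|/4}$.

\begin{lemma}\label{lem:mult}
For every block sequence there is $C$, depending only on the sequence and on $d,\sigma,L$, such that
\[
\sum_{j\ge0}L^{2j\sigma}\big\|e^{-z\psi_j}K_j(e^{z\psi}u)\big\|_{L^2}^2\le C\|u\|_{H^\sigma}^2,\qquad u\in H^\sigma_\calX,\quad|z|\le1/4.
\]
\end{lemma}

\begin{proof}
Telescoping the sequence $e^{z\psi_i}T_iu$ gives, with convergence in $L^2$,
\[
e^{z\psi}u=\sum_{i\ge0}e^{z\psi_i}f_i,\qquad f_0=R_0u,\qquad f_i=R_iu+(1-e^{-z\chi_i})T_{i-1}u.
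\]
By Lemma~\ref{lem:hardy} and the Leibniz rule, the numbers $a_i=L^{i\sigma}\|f_i\|_{2,L^{-i}}$ satisfy $\sum a_i^2\le C\|u\|^2_{H^\sigma}$. We apply \eqref{eq:block} directly if $j\le i$, and after \eqref{eq:moments} if $j>i$. This gives
\[
\big\|e^{-z\psi_j}K_j(e^{z\psi_i}f_i)\big\|_{L^2}\le CL^{|i-j|/4}\min\{1,L^{(i-j)m}\}\|f_i\|_{2,L^{-i}}.
\]
As $1\le\sigma\le m-1$, the right-hand side is at most $CL^{-j\sigma}L^{-3|i-j|/4}a_i$. Young's inequality for sequences completes the proof.
\end{proof}

The next proposition says that the error functional $\nu$ is exponentially small in the number of marked scales.

\begin{proposition}\label{prop:agmon}
Let $\Phi$ be regular on $\Omega$. There is $\eta=\eta(d,\sigma,L)\in(0,1/4]$ such that, for every block sequence,
\[
\|e^{\eta\psi_j}K_j\nu\|_{L^2}\le CL^{j\sigma}P_\calX(x_0),\qquad j\ge0.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1.} Coercivity. For $u\in H_\calX^\sigma$, consider the entire function
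\[
J_u(z)=\int\jb D^\sigma(e^{z\psi}u)\cdot\jb D^\sigma(e^{-z\psi}u)\,dx,\qquad J_u(0)=\|u\|^2_{H^\sigma}.
\]
Choose a block sequence $(\widetilde R_j)$ with even symbols and $\widetilde R_jR_j=R_j$. Then
\[
J_u(z)=\sum_j\int e^{-z\psi_j}R_j\jb D^\sigma(e^{z\psi}u)\cdot e^{z\psi_j}\widetilde R_j\jb D^\sigma(e^{-z\psi}u)\,dx.
\]
Lemma~\ref{lem:mult}, applied with $z$ and $-z$, shows that $|J_u(z)|\le C\|u\|^2_{H^\sigma}$ for $|z|\le1/4$. By the Schwarz lemma, $|J_u(z)-J_u(0)|\le8C|z|\|u\|^2_{H^\sigma}$. Hence there is $\eta=\eta(d,\sigma,L)\in(0,1/4]$ with
\begin{equation}\label{eq:coercive}
J_u(\eta)\ge\tfrac12\|u\|_{H^\sigma}^2,\qquad u\in H_\calX^\sigma.
\end{equation}

\noindent\textbf{Step 2.} An energy estimate. Write $P=P_\calX(x_0)$ and $G=\Psi*\nu$. Then $G=\Phi*\nu$ on $\Omega$. By \eqref{eq:nu} and regularity, $G\in H_\calX^\sigma$, $G(x_0)=P^2$ and
\begin{equation}\label{eq:G}
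\jb D^{2\sigma}G=c\nu+r,\qquad\|r\|_{H^{1/2-\sigma}}\le CP.
\end{equation}
Let $u=e^{\eta\psi}G\in H^\sigma_\calX$. The function $e^{\eta\psi}u$ vanishes on $\calX$ and equals $P^2$ at $x_0$, so
\[
J_u(\eta)=(c\nu+r)(e^{\eta\psi}u)=cP^2+r(e^{\eta\psi}u).
\]
Since $e^{\eta\psi_j}\le L^{j/2}$, Lemma~\ref{lem:mult} with $K_j=R_j$ gives $\|e^{\eta\psi}u\|_{H^{\sigma-1/2}}\le C\|u\|_{H^\sigma}$. With \eqref{eq:coercive}, we obtain $\|u\|^2_{H^\sigma}\le CP^2+CP\|u\|_{H^\sigma}$, and thus $\|u\|_{H^\sigma}\le CP$.

\smallskip\noindent\textbf{Step 3.} Conclusion. Apply Lemma~\ref{lem:mult} to $u$, with $z=-\eta$ and the block sequence $(L^{-2j\sigma}\jb D^{2\sigma}K_j)$. It gives $\|e^{\eta\psi_j}K_j\jb D^{2\sigma}G\|_{L^2}\le CL^{j\sigma}P$. Moreover,
\[
\|e^{\eta\psi_j}K_jr\|_{L^2}\le L^{j/2}\|K_jr\|_{L^2}\le CL^{j\sigma}P.
\]
The claim follows from \eqref{eq:G}, because $c\ne0$.
\end{proof}

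\subsection{An error bound without separation distance}
Where few scales are marked, the centers occupy little volume. Combining this with Proposition~\ref{prop:agmon} gives the following estimate, in which $B^\alpha_{p,\infty}$ is the Besov space.

\begin{theorem}\label{thm:escape}
Let $\Phi$ be a Sobolev kernel of order $\sigma$ that is regular on $\Omega$, and let $2<p\le\infty$. There are $\gamma_p\in(0,\frac12-\frac1p)$, depending only on $d,\sigma,p$, and $C>0$ such that
\begin{equation}\label{eq:escape}
|g(x_0)-S_\calX g(x_0)|\le CP_\calX(x_0)\,\eps^{\gamma_p-\sigma}\|g\|_{p,\eps}
\end{equation}
for all finite $\calX\subset\Omega$, $x_0\in\Omega$, $\eps\in(0,1]$ and smooth $g$. In particular, for $\alpha>\sigma-\gamma_p$,
\begin{equation}\label{eq:besov}
|g(x_0)-S_\calX g(x_0)|\le C_\alpha P_\calX(x_0)\|g\|_{B^\alpha_{p,\infty}},\qquad g\in B^\alpha_{p,\infty}.
\end{equation}
The exponents can be chosen so that $\gamma_p/(\frac12-\frac1p)\to1$ as $p\to2$.
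\end{theorem}

\begin{proof}
Let $1/q=1/2-1/p$. It suffices to prove \eqref{eq:escape} for $\eps=L^{-j}$, $j\ge1$. Let $\mathcal Q_j$ be the set of cubes of generation $j$ that meet $\calX\cup\{x_0\}$, and let $N_j=\bigcup_{Q\in\mathcal Q_j}2Q$. Choose a smooth $\omega_j$ that is supported in $N_j$, equals one on the cubes in $\mathcal Q_j$, and satisfies $|D^\beta\omega_j|\le C_\beta L^{j|\beta|}$. Then
\[
\nu(g)=\nu(\omega_jg)=\sum_{i\ge0}\int R_i\nu\cdot\omega_jg\,dx.
\]
Write $P=P_\calX(x_0)$. By Proposition~\ref{prop:agmon} and \eqref{eq:moments}, the $i$-th term is bounded by
\begin{align*}
&CPL^{i\sigma}L^{(j-i)/4}\|e^{-\eta\psi_j}\omega_jg\|_{L^2}&&\text{if }i\le j,\\
&CPL^{i(\sigma-m)}\|e^{-\eta\psi_j}\Delta^{m/2}(\omega_jg)\|_{L^2}&&\text{if }i>j.
\end{align*}
Summation and H\"older's inequality give
\begin{equation}\label{eq:holder}
|\nu(g)|\le CPL^{j\sigma}\|e^{-\eta\psi_j}\|_{L^q(N_j)}\|g\|_{p,L^{-j}}.
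\end{equation}

For $Q\in\mathcal Q_j$, let $n(Q)$ be the number of marked cubes that strictly contain $Q$. Then $\psi_j\ge n(Q)$ on $Q$, and $\psi_j\ge n(Q)-C$ on $2Q$ by \eqref{eq:slow}. Hence
\[
\|e^{-\eta\psi_j}\|^q_{L^q(N_j)}\le CM_j,\qquad M_j:=\sum_{Q\in\mathcal Q_j}|Q|\,e^{-q\eta n(Q)}.
\]
Compare the term of $Q$ in $M_j$ with the total contribution of its children to $M_{j+1}$. If $Q$ is marked, the latter is at most $e^{-q\eta}$ times the former. If $Q$ is not marked and $x_0\notin3Q$, then $Q$ is not full, and the factor is at most $C_0/L$. At most $4^d$ cubes remain. Thus
\[
M_{j+1}\le\theta M_j+4^dL^{-jd},\qquad\theta:=\max\{e^{-q\eta},C_0/L\}\in(L^{-d},1).
\]
Since $\Omega$ is bounded, $M_1\le C$, and therefore $M_j\le C\theta^j$. Now \eqref{eq:holder} gives \eqref{eq:escape} with
\[
\gamma_p=\min\Big\{\frac{\eta}{\log L},\ \frac1q\Big(1-\frac{\log C_0}{\log L}\Big)\Big\}.
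\]
The number $\eta$ does not depend on $p$. So for each $L$, the second entry is the smaller one when $p$ is close to $2$. Letting $L=L(p)$ tend to infinity slowly enough gives $q\gamma_p\to1$.

To prove \eqref{eq:besov}, write $g=\sum_jR_jg$. The series converges uniformly because $\alpha>\sigma-1/q>d/p$. Apply \eqref{eq:escape} to each term, using $\|R_jg\|_{p,L^{-j}}\le CL^{-j\alpha}\|g\|_{B^\alpha_{p,\infty}}$.
\end{proof}

\begin{remark}
Let $\sigma\ge2$. For $0<\alpha<m$ we have $\|g\|_{B^\alpha_{p,\infty}}\le C\eps^{-\alpha}\|g\|_{p,\eps}$. By Theorem~\ref{thm:layer}, the estimate \eqref{eq:besov} therefore fails for $0<\alpha<\sigma-(\frac12-\frac1p)$. Thus the gain $\gamma_p$ is asymptotically optimal as $p\to2$. For $p=2$, the same examples show that the power $q_\calX^{\alpha-\sigma}$ of the separation distance in the estimates of \cite{NWW} cannot be improved.
\end{remark}

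\section{Smoothness thresholds for uniform error bounds}\label{sec:koopman}

From now on, $\Phi=\Phi_{d,k}$ and $\sigma=k+(d+1)/2\ge2$.

\subsection{Error bounds without the inclusion property}
If $f\in H^\sigma$ and $A\in C^\alpha$, then $f\circ A$ need not lie in a space covered by \eqref{eq:besov}. We split off a part in $H^\sigma$, following Alinhac's paracomposition \cite{Alin}.

\begin{proposition}\label{prop:pos}
Let $d$ be even or $\diam\Omega\le1$. Let $\alpha>\sigma-\gamma_4$, and let $A\in C^\alpha(\overline\Omega,\R^d)$ satisfy $\inf_\Omega|\det DA|>0$. Then there is $C>0$ such that, for all finite $\calX\subset\Omega$ and all $f\in\calN$,
\[
\|f\circ A-S_\calX(f\circ A)\|_{C_b(\Omega)}\le Ch_\calX^{k+1/2}\|f\|_\calN.
\]
\end{proposition}

\begin{proof}
We may assume that $\alpha<\sigma$ and $A\in C^\alpha(\R^d,\R^d)$. Note that $\alpha>\sigma-1/4>1$. In this proof, $T_j$ and $R_j$ are defined with $L=2$. Put $A_j=T_jA$ and $A_{j,t}=A_j+tR_{j+1}A$ for $t\in[0,1]$. Then $A_{j,t}\to A$ in $C^1$, uniformly in $t$, and
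\[
\|D^\beta A_{j,t}\|_{L^\infty}\le C_\beta2^{j(|\beta|-1)}\quad(\beta\ne0),\qquad\|R_{j+1}A\|_{\infty,2^{-j}}\le C2^{-j\alpha}.
\]
Cover $\overline\Omega$ by finitely many open balls, on each of which $\|M^{-1}DA-I\|\le1/4$ for some invertible matrix $M$. Let $\chi\in C_c^\infty$ be supported in their union and equal to one on $\Omega$. There is $j_0$ such that the maps $A_{j,t}$, $j\ge j_0$, are uniformly bi-Lipschitz on each ball. The chain rule, a change of variables and Bernstein's inequality then give
\begin{equation}\label{eq:comp}
\|\chi\cdot(F\circ A_{j,t})\|_{p,2^{-j}}\le C\|F\|_{L^p},\qquad p\in\{2,4\},
\end{equation}
whenever $F$ has spectrum in $|\xi|\le2^{j+2}$.

Since $(T_jf)\circ A_j\to f\circ A$ uniformly, telescoping yields
\[
\chi\cdot(f\circ A)=\chi\cdot\big((T_{j_0}f)\circ A_{j_0}\big)+\sum_{j\ge j_0}u_j+\sum_{j\ge j_0}v_j,
\]
where
\[
u_j=\chi\cdot\big((R_{j+1}f)\circ A_{j+1}\big),\qquad v_j=\chi\,R_{j+1}A\cdot\int_0^1(\nabla T_jf)\circ A_{j,t}\,dt.
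\]
By \eqref{eq:comp}, $\|R_iu_j\|_{L^2}\le C\min\{1,2^{(j-i)m}\}\|R_{j+1}f\|_{L^2}$. As $0<\sigma<m$, the series $\sum u_j$ converges in $H^\sigma$, with norm at most $C\|f\|_\calN$. The first term of the decomposition obeys the same bound. Hence $\nu$ maps both to numbers of size at most $CP_\calX(x_0)\|f\|_\calN$.

Next, $\|\nabla f\|_{L^4}\le C\|f\|_\calN$, because $\sigma-1\ge(d-1)/2\ge d/4$. So \eqref{eq:comp} gives $\|v_j\|_{4,2^{-j}}\le C2^{-j\alpha}\|f\|_\calN$. By Lemma~\ref{lem:wend}(a), we may apply \eqref{eq:escape} and obtain
\[
|\nu(v_j)|\le CP_\calX(x_0)\,2^{j(\sigma-\gamma_4-\alpha)}\|f\|_\calN.
\]
These bounds are summable, and \eqref{eq:power} finishes the proof.
\end{proof}

\subsection{Diffeomorphisms for which kEDMD diverges}
We now combine the examples of Section~\ref{sec:div} into a single map.

\begin{proposition}\label{prop:neg}
Let $s=\sigma$ if $d$ is odd and $\diam\Omega>1$, and $s=\sigma-1/2$ otherwise. There are a diffeomorphism $A:\Omega\to\Omega$, arbitrarily $C^1$-close to the identity and in $C^\alpha(\overline\Omega,\R^d)$ for every $\alpha<s$, and finite sets $\calX_1\subset\calX_2\subset\dots\subset\Omega$ with $h_{\calX_n}\to0$, such that
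\[
\|S_{\calX_n}(f\circ A)\|_{L^1(\Omega)}\to\infty\qquad\text{for }f(x)=x_1.
\]
If $s$ is an integer, the derivatives of $A$ of order $s-1$ can in addition be required to have any given modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$.
\end{proposition}

\begin{proof}
For each finite $\calZ$, Theorem~\ref{thm:layer} or Theorem~\ref{thm:focus} provides functions with $\|g_\eps\|_{\infty,\eps}=O(\eps^s)$. They tend to zero in $C^\alpha$ for every $\alpha<s$. Note that $s\ge3/2$.

Fix $\kappa\in(0,1/2]$ and put $\calX_0=\emptyset$. Given $\calX_{n-1}$ and $g_1,\dots,g_{n-1}$, choose $\calZ\supset\calX_{n-1}$ with $h_\calZ\le1/n$. With the corresponding $c$, $g_\eps$ and $\calX_\eps$, set $g_n=\pm(n/c)g_\eps$ and $\calX_n=\calX_\eps$, where $\eps$ is so small that
\[
\|g_n\|_{C^{s-1/(2n)}}+\|\nabla g_n\|_{L^\infty}\le2^{-n}\kappa.
\]
By the triangle inequality, one of the two signs gives $\|S_{\calX_n}(g_1+\dots+g_n)\|_{L^1(\Omega)}\ge n$. The sum $g=\sum g_n$ lies in $C^\alpha$ for all $\alpha<s$. All later summands vanish on $\calX_n$, so $\|S_{\calX_n}g\|_{L^1(\Omega)}\ge n$.

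Let $A(x)=x+g(x)e_1$. Since $|\nabla g|\le\kappa\le1/2$, this is a $C^1$-diffeomorphism of $\R^d$ with $\det DA\ge1/2$. It fixes every point outside $\Omega$ and hence maps $\Omega$ onto itself. We have $f\circ A=f+g$, and the functions $S_{\calX_n}f$ are uniformly bounded because $f\in\calN(\Omega)$. This proves the divergence.

Finally, if $s$ is an integer and $|\beta|=s-1$, then
\[
|D^\beta g_\eps(x)-D^\beta g_\eps(y)|\le C\min\{|x-y|,\eps\}\le C\omega(|x-y|)\sup_{0<t\le\eps}\frac{t}{\omega(t)}.
\]
By decreasing $\eps$ in the $n$-th step, we can give $D^\beta g_n$ the modulus $2^{-n}\omega$.
\end{proof}

\subsection{The main result}
Call an exponent $\alpha\ge1$ \emph{admissible} if \eqref{eq:source} holds, with a constant depending on $A$, for every diffeomorphism $A\in C^\alpha(\overline\Omega,\R^d)$ of $\Omega$ onto a bounded Lipschitz domain $\Omega_Y$ with $\inf_\Omega|\det DA|>0$. Let $\alpha_*$ be the infimum of the admissible exponents.

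\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $k\ge0$, with $k\ge1$ if $d=2$, and $\sigma=k+(d+1)/2$. For kEDMD with the kernel $\Phi_{d,k}$, the following holds.
\begin{enumerate}
\item[(a)] If $d$ is odd and $\diam\Omega>1$, then $\alpha$ is admissible if and only if $\alpha\ge\sigma$.
\item[(b)] If $d$ is even or $\diam\Omega\le1$, then
\[
\sigma-\tfrac12\le\alpha_*\le\sigma-\gamma
\]
with $\gamma=\gamma(d,k)>0$. Moreover, \eqref{eq:source} holds for some diffeomorphisms $A:\Omega\to\Omega$ with $\calK_A\calN(\Omega)\not\subset\calN(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both lower bounds follow from Proposition~\ref{prop:neg}. In (a), the exponent $\sigma=\lceil\sigma\rceil$ is admissible by \cite[Theorem~5.2]{KPSSW}, as stated in the introduction.

In (b), extend $f\in\calN(\Omega_Y)$ to $\R^d$ with the same norm and apply Proposition~\ref{prop:pos}. This gives the upper bound with $\gamma=\gamma_4$. For the last claim, fix $\alpha\in(\sigma-\gamma,\sigma)$. Choose $g\in C^\alpha\setminus H^\sigma$ with compact support in $\Omega$ and $|\nabla g|\le1/2$, for instance a small multiple of a cut-off Weierstrass function. Then $A(x)=x+g(x)e_1$ satisfies \eqref{eq:source}, but $\calK_Ax_1=x_1+g\notin\calN(\Omega)$.
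\end{proof}

\begin{remark}
(a) In case (a), the chain rule argument of \cite[Theorem~4.2]{KPSSW} still gives the inclusion property if the derivatives of $A$ of order $\sigma-1$ are Lipschitz. By Proposition~\ref{prop:neg}, the modulus $t\log\log(1/t)$ already permits divergence.

\smallskip
(b) On the cube $(0,1)^3$, which is used for the Lorenz system in \cite{KPSSW}, we have $\alpha_*=k+2$. For the same kernel on $(0,1/2)^3$, we have $k+3/2\le\alpha_*<k+2$. In the plane, $k+1\le\alpha_*<k+3/2$, whereas $k+2$ derivatives are assumed in \cite{KPSSW}.
\end{remark}

\section{Conclusions}\label{sec:concl}

For Wendland kernels with $d\ge2$ and $\sigma\ge2$, the H\"older exponent needed for the fill-distance bound \eqref{eq:source} equals the Sobolev order of the native space exactly when $d$ is odd and the diameter of the domain exceeds the support radius. In that case, the hypothesis of \cite{KPSSW} is optimal even for boundedness of the predictions. Otherwise the threshold lies strictly below $\sigma$, by at most half a derivative.

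Its exact value in the second case remains open. In particular, we do not know whether $\lceil\sigma\rceil-1=\sigma-1/2$ derivatives suffice in even dimensions. The centers in our counterexamples are strongly clustered and adapted to the map, and we make no claim of divergence for quasi-uniform or random centers.

\appendix
\section{Polynomials on full cubes}

The following lemma is a qualitative form of Yomdin's discrete Remez inequality \cite{Yom}.

\begin{lemma}\label{lem:remez}
There is $C_0=C_0(d,m)\ge2$ with the following property. Let a cube $Q$ be divided into $L^d$ congruent cubes, more than $C_0L^{d-1}$ of which meet a set $\calX$. Then
\[
\|\pi\|_{L^\infty(Q)}\le C(d,m,L)\sup_{\calX\cap Q}|\pi|
\]
for all real polynomials $\pi$ of degree less than $m$.
\end{lemma}

\begin{proof}
By scaling, let $Q$ be the unit cube. Let $V$ be the zero set of a nonzero polynomial of degree less than $m$, and let $B$ be a ball of radius $R$. By Wongkew's theorem \cite{Wong}, the $r$-neighborhood of $V\cap B$ has volume at most $C(d,m)\,rR^{d-1}$ for $0<r\le R$. Taking $R=\sqrt d$ and $r=\sqrt d/L$ shows that $V$ meets at most $C_0L^{d-1}$ of the closed subcubes.

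Hence, for each family $\mathcal F$ of more than $C_0L^{d-1}$ closed subcubes, the continuous function $\pi\mapsto\max_{Q'\in\mathcal F}\min_{Q'}|\pi|$ is positive on the compact set $\{\|\pi\|_{L^\infty(Q)}=1\}$. There are only finitely many such families, and the claim follows.
\end{proof}

\end{document}
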